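# About the Number of Observations Lost to Central Privacy in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many raw observations a centrally private release of $n$ observations can replace, for all statistical purposes at once, when the privacy budget $\alpha$ may vanish with $n$. The densities are bounded from below and have Sobolev smoothness $\beta>d/2$ in dimension $d$. With $s=\beta/d$, the answer under zero concentrated differential privacy is $\min\{n,(n\alpha)^{4s/(2s+1)}\}$ up to constants. Under pure and approximate differential privacy, the second term is smaller by a factor of order exactly $(\ln n\alpha)^{(2s-1)/(2s+1)}$. We then find the critical budget above which no observation is lost, meaning that $n$ private synthetic points are asymptotically indistinguishable from $n$ real ones. For $\beta\ne d$, this follows from matching bounds on the Le Cam deficiency, whose form changes at $\beta=d$. These thresholds are polynomially larger than the one at which privacy stops affecting the $L^2$ risk.

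## 1 Introduction

An institution that publishes statistics on sensitive data rarely knows how they will be used. Differential privacy (Dwork et al., 2006) protects individuals whatever is later done with the publication. Utility guarantees are much narrower, since they usually concern one task and one loss, chosen in advance.

Density estimation illustrates this. Lalanne, Garivier and Gribonval (2023) showed that, under concentrated privacy with budget $\alpha$, the minimax $L^2$ risk on a Sobolev class is of order $\max\{n^{-2s/(2s+1)},(n\alpha)^{-2s/(s+1)}\}$. Privacy therefore leaves the rate unchanged when $\alpha\gtrsim n^{-s/(2s+1)}$. This says little to an analyst who needs a test, a confidence band or an efficient estimate of a functional.

Here we measure the cost of privacy without choosing a task. From $\mathbf X\sim\mathbb P_\pi^{\otimes n}$, we ask for $N$ private synthetic points whose *joint* law is close to $\mathbb P_\pi^{\otimes N}$ in total variation. Every procedure designed for $N$ real observations can then be run unchanged on the release. How large can $N$ be? When can it equal $n$? Does the definition of privacy matter?

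### 1.1 Related work

Private density estimation begins with Wasserman and Zhou (2010) for constant budgets and Barber and Duchi (2014) for vanishing ones. Lalanne and Gadat (2024) extend the Sobolev rate above to $d>1$. Sharp rates are now known for other individual tasks, such as smooth two-sample testing (Kim, 2026) and synthetic data for smooth linear queries (Ding, He and Zhu, 2026). These results do not control the joint law of a synthetic sample.

The closest works are parametric. Awan and Cai (2020) study synthetic samples whose joint law approaches the true one, and show that sampling from a fitted model fails. Raskhodnikova et al. (2021), Cheu and Nayak (2025), and Zare Moayedi, Yassaee and Ebrahimi (2026) study private sampling from discrete or Gaussian laws, with one output or with independent outputs. Cheu and Nayak ask what can be achieved with dependent outputs, which is our setting.

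Our criterion is the deficiency of Le Cam (1986). It underlies the equivalence between density estimation and white noise (Nussbaum, 1996), from which we borrow localization by sample splitting. It also underlies sample amplification (Axelrod et al., 2024).

### 1.2 Contributions

Table 1 summarizes the results. We write
$$\omega_n:=(\ln n/n)^{\frac{2s-1}{4s}}.$$

| | $(\alpha,\delta)$-DP, $0\le\delta\le n^{-2}$ | $\alpha^2/2$-zCDP |
|---|---|---|
| Effective sample size (Theorems 1, 2) | $n\wedge\Big[(n\alpha)^{\frac{4s}{2s+1}}(\ln n\alpha)^{-\frac{2s-1}{2s+1}}\Big]$ | $n\wedge(n\alpha)^{\frac{4s}{2s+1}}$ |
| Critical budget for $N=n$, $\frac12<s<1$ (Corollary 1) | $\omega_n$ | $n^{-\frac{2s-1}{4s}}$ |
| Critical budget for $N=n$, $s>1$ (Corollary 1) | $n^{-\frac{4s-1}{8s+4}}$ | $n^{-\frac{4s-1}{8s+4}}$ |

*Table 1: Every entry is sharp up to constants.*

Privacy thus becomes free in stages. For $d=1$ and $\beta=2$ under zCDP, the $L^2$ rate is preserved from $\alpha\asymp n^{-2/5}$. A constant fraction of the sample is preserved from $n^{-3/8}$, and the whole sample only beyond $n^{-7/20}$.

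Lalanne et al. (2023) needed to relax pure privacy to reach their lower-bound. For the effective sample size, concentrated privacy is provably better than pure privacy, whereas a polynomially small $\delta$ brings nothing.

Section 2 gives the definitions. Section 3 determines the effective sample size, and Section 4 treats the case $N=n$. Full proofs are in the appendices.

## 2 Central Differential Privacy and Deficiency

Fix $d\ge1$, $\beta>d/2$, $L>0$ and $c_0\in(0,1)$. On the unit torus $\mathbb T^d$, let
$$\Theta:=\Big\{\pi:\ \pi\ge c_0,\ \textstyle\int\pi=1,\ \|\pi-1\|_{H^\beta}\le L\Big\},\qquad s:=\beta/d .$$

Two datasets are neighbors if they differ in one entry. A mechanism $\mathfrak M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathfrak M(\mathbf x)\in S)\le e^\epsilon\mathbb P(\mathfrak M(\mathbf x')\in S)+\delta$ for all neighbors and all events $S$. It is $\rho$-zCDP if the Rényi divergence of every order $q>1$ between these two output laws is at most $\rho q$ (Bun and Steinke, 2016).

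Let $\alpha\in(0,1]$. The condition $\mathcal C$ is either **DP**, meaning $(\alpha,\delta)$-DP for a given $\delta\in[0,n^{-2}]$, or **zCDP**, meaning $\alpha^2/2$-zCDP. All our DP mechanisms have $\delta=0$.

Constants $c,C$ may change from line to line. They depend only on $d,\beta,L,c_0$ and on parameters declared fixed. Throughout, $n\alpha$ exceeds a large constant. Both conditions then imply
$$\mathrm{TV}\big(\mathfrak M(\mathbf x),\mathfrak M(\mathbf x')\big)\le\tfrac34\,\alpha\, d_{\rm ham}(\mathbf x,\mathbf x').\tag{1}$$
Indeed, for neighbors this distance is at most $\tanh(\alpha/2)+\delta$ under DP, and at most $\alpha/2$ under zCDP by Pinsker's inequality.

Define
$$\Delta_{\mathcal C}(n,N):=\inf_{\mathfrak M\text{ s.t. }\mathcal C}\ \sup_{\pi\in\Theta}\ \mathrm{TV}\big(\mathfrak M(\mathbf X),\mathbb P_\pi^{\otimes N}\big),\qquad \mathbf X\sim\mathbb P_\pi^{\otimes n},$$
where the law of $\mathfrak M(\mathbf X)$ includes the randomness of $\mathbf X$. By post-processing, this is the smallest deficiency of a private release with respect to $N$ raw observations. For any procedure and any loss in $[0,1]$, replacing real data by synthetic data changes the risk by at most this total variation distance.

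For a sufficiently small fixed tolerance $\kappa>0$, the **effective sample size** is
$$N_{\mathcal C}:=\max\{N\le n:\Delta_{\mathcal C}(n,N)\le\kappa\}.$$

## 3 Histogram Samplers and the Effective Sample Size

Sampling from a density estimate adds the estimation noise to the sampling noise. We avoid this excess by making the sampler less random than a Poisson process, by exactly the amount of noise that its input carries.

Put $k_j=2^{jd}$ and $K=k_J$. Let $(B_l)$ be the $K$ periodic tensor B-splines of a fixed degree $p>\beta+1$ on the dyadic grid of level $J$, and let $V_J$ be their span. By local linear independence (Fact 1), there are uniformly bounded functions $\tilde B_l$, supported on the $l$-th cube, with $K\int\tilde B_lB_{l'}=\mathbb 1_{l=l'}$. Set
$$c_l(h):=K\int\tilde B_lh,\qquad Q_Jh:=\sum_lc_l(h)B_l,\qquad C_1:=2\sup|\tilde B_l| .$$

Give each data point $x$ of cube $l$ a mark $\pm$ with probability $\frac12(1\pm\tilde B_l(x)/C_1)$. The *marked histogram* $(H_l^\pm)$ counts the points by cube and by mark. We release
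$$Y_l^\pm=H_l^\pm+bZ_l^\pm,\qquad Z_l^\pm\ \text{i.i.d. }\mathcal N(0,1),\quad b\ge0.\tag{2}$$

### 3.1 General utility of histogram samplers

We write $\mathrm{PP}(h)$ for the Poisson process with intensity $h$.

**Lemma 1 (General utility of (2)).** Fix $A\ge1$, $\sigma\in\{\pm1\}$ and $|\zeta|\le A$. Suppose that $K\ge C$, $1\le N\le cn$ and $b^2KN\le cn^2$. There is a post-processing of $Y$ with the following property. For every $h\ge0$ with $\|h\|_{H^\beta}\le A$ and $\zeta+\sigma h\ge1/A$, if the data follow $\mathrm{PP}(nh)$, then the output is within $CNe^{-cN/K}$ of $\mathrm{PP}(N(\zeta+\sigma Q_Jh))$ in total variation.

The proof is in Appendix B. It builds an exact signed kernel and shows that it is almost positive, a strategy used for other models by Lou, Bresler and Pananjady (2024).

### 3.2 Privacy and bin size tuning

**Theorem 1 (Achievable sample sizes).**
$$N_{\rm zCDP}\ge c\min\Big\{n,(n\alpha)^{\frac{4s}{2s+1}}\Big\},\qquad N_{\rm DP}\ge c\min\Big\{n,(n\alpha)^{\frac{4s}{2s+1}}(\ln n\alpha)^{-\frac{2s-1}{2s+1}}\Big\}.$$

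*Proof idea.* The bias is invisible to $N$ observations once $K\gtrsim N^{1/(2s)}$. Lemma 1 absorbs the Gaussian noise as long as $KN\lesssim(n\alpha)^2$. Our way of absorbing Laplace noise needs an extra logarithm. Under DP we therefore use it at a coarser resolution, and recover the remaining details with the sampler of Section 4. The full proof is in Appendix E.

### 3.3 Lower-bounds and optimality

**Theorem 2 (Lower-bounds).**

(a) Under either condition, if $Cn\alpha\le N\le n$, then $\Delta_{\mathcal C}(n,N)\ge c\min\{1,N^{s+1/2}(n\alpha)^{-2s}\}$.

(b) If $N\le n$ and $n\alpha\le cN\omega_N$, then $\Delta_{\rm DP}(n,N)\ge1-o(1)$, uniformly as $N\to\infty$.

*Proof idea.* In (a), $N$ real points detect a narrow bump better than any private release does. In (b), they locate a bump among many positions, which group privacy forbids. The full proof is in Appendix F.

Take $\kappa$ smaller than the constant of (a). Solving for $N$ shows that both bounds of Theorem 1 are sharp, which gives the first row of Table 1.

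## 4 Projection Samplers and Lossless Releases

Histogram samplers discard a constant fraction of the information. To reach $N=n$, we use noisy projection estimators.

Let $(\psi_{jl})$ be the orthonormal spline wavelets of Fact 1, which satisfy $\sum_l|\psi_{jl}|\le C_0\sqrt{k_j}$. For positive weights with $\sum_{j<J}a_j\le1$, release
$$Y=\Phi(\mathbf X)+Z,\qquad\Phi(\mathbf x):=\Big(\sum_i\psi_{jl}(x_i)\Big)_{j<J,\,l},\qquad b_j:=\frac{2C_0\sqrt{k_j}}{\alpha a_j}.\tag{3}$$
The variables $Z_{jl}/b_j$ are i.i.d. standard Laplace under DP and standard Gaussian under zCDP. The vector $(\Phi_{jl}/b_j)$ has $\ell_1$ sensitivity, hence $\ell_2$ sensitivity, at most $\alpha$. So (3) satisfies $\mathcal C$.

Given a *pilot* density $g$, the sampler $\mathfrak K_g(Y)$ draws a dataset $\mathbf x$ of the same size as $\mathbf X$, with density proportional to
$$p_Z\big(Y-\Phi(\mathbf x)\big)\prod_ig(x_i),$$
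where $p_Z$ is the density of $Z$. This is the conditional law of the data given the release when the true density is $g$. It also appears in Bayesian inference from privatized data (Ju et al., 2022).

### 4.1 General utility of projection samplers

The key fact is that $\Phi(\mathbf X)$ resists translations as well as a Gaussian vector does, in dimension almost $n$. We write $|\cdot|$ for the Euclidean norm.

**Lemma 2 (Translations).** Fix $A\ge 1$ and $\eta>0$, and let $C\le K\le n^{1-\eta}$. If $\mathbf X$ consists of $n$ i.i.d. points with density at least $1/A$, then for every $v$,
$$\mathrm{TV}\big(\Phi(\mathbf X),\Phi(\mathbf X)+v\big)\le C|v|/\sqrt n+Cne^{-cn^\eta}.$$

**Lemma 3 (General utility of (3)).** Let $A,\eta,K$ be as in Lemma 2. Let $h,g\ge1/A$ be densities with $H^\beta$ norms at most $A$, and let $\lambda_j=(\lambda_{jl})_l$ be the wavelet coefficients of $\ln(h/g)$. For Laplace noise, assume that $b_j|\lambda_{jl}|\le1/2$ for all $j<J$ and all $l$. If $\mathbf X\sim\mathbb P_h^{\otimes n}$, then
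$$\mathrm{TV}\big(\mathfrak K_g(Y),\mathbb P_h^{\otimes n}\big)\le C\sqrt n\,K^{-s}+C\Big(\frac1n\sum_{j<J}b_j^4|\lambda_j|^2\Big)^{1/2}.$$

The proofs are in Appendices C and D. The first term is a truncation bias. In the second, the privacy noise matters only through its product with the error of the pilot.

### 4.2 Privacy and bias tuning

Define
$$r_n(\alpha):=\begin{cases}\sqrt n\,(n\alpha^2)^{-s}&\text{if }\frac12<s\le1,\\[2pt] n^{\frac3{4s+2}}\,(n\alpha^2)^{-1}&\text{if }s\ge1.\end{cases}$$
When $s\le1$, Theorems 3 and 4 assume that $\alpha\le n^{-\eta}$ for an arbitrary fixed $\eta>0$.

**Theorem 3 (Privacy and utility of (3)).** If $s\neq1$, then $\Delta_{\rm zCDP}(n,n)\le Cr_n(\alpha)$. The same bound holds for $\Delta_{\rm DP}(n,n)$ when $\alpha\ge C\omega_n$. If $s=1$, both bounds hold with an additional factor $\ln^2n$.

The mechanism releases (3) on each half of the sample, and everything else is post-processing. The proof is in Appendix G.

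### 4.3 Lower-bounds

**Theorem 4 (Lower-bound for lossless releases).** Under either condition, $\Delta_{\mathcal C}(n,n)\ge c\min\{1,r_n(\alpha)\}$.

*Proof idea.* For $s<1$ this is Theorem 2(a). For $s\ge1$, we put a prior on a hypercube of $k\asymp n^{1/(2s+1)}$ bumps. Privacy forces the posterior log-odds computed from real and from synthetic data apart, by a squared distance of order $k^2/(n\alpha^2)$. The log-posterior fluctuates only by $\sqrt k$, and a bounded proper scoring rule detects the ratio of these two quantities. The full proof is in Appendix H.

**Corollary 1 (Critical budgets).** Let $\alpha=\alpha_n$ and $n\to\infty$.

1. If $s>1$, then under either condition $\Delta_{\mathcal C}(n,n)\to0$ if and only if $\alpha\,n^{\frac{4s-1}{8s+4}}\to\infty$.
2. If $s<1$, then $\Delta_{\rm zCDP}(n,n)\to0$ if and only if $\alpha\,n^{\frac{2s-1}{4s}}\to\infty$.
3. If $s<1$, then $\Delta_{\rm DP}(n,n)\to0$ when $\alpha\ge C\omega_n$, and $\Delta_{\rm DP}(n,n)\to1$ when $\alpha\le c\,\omega_n$.

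*Proof.* Combine Theorems 2(b), 3 and 4. For $s>1$, $\omega_n$ is negligible against the threshold of item 1. For $s<1$, $r_n(\omega_n)=(\ln n)^{1/2-s}\to0$. Since $\Delta_{\mathcal C}$ is nonincreasing in $\alpha$, the restriction $\alpha\le n^{-\eta}$ is harmless for small $\eta$. ∎

## 5 Conclusion

On Sobolev densities, the cost of central privacy can be expressed as a number of observations, with no reference to a loss. The $L^2$ risk alone would suggest that a highly private release is worth $(n\alpha)^{(2s+1)/(s+1)}$ observations. Its worth for all purposes is polynomially smaller, and it depends on the definition of privacy.

The effective sample size is determined for every $s>1/2$, but three points remain open. At $s=1$, the critical budget for $N=n$ is located only between $n^{-1/4}$ and $n^{-1/4}\ln n$. For $s<1$, the exact order of $\Delta_{\mathcal C}(n,n)$ is proved only for polynomially small budgets. Finally, we make no claim on the running time of the projection sampler.

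## A Useful results from the literature

Let $\gamma:=\min\{\beta-d/2,\,1/2\}$.

**Fact 1 (Splines and wavelets; de Boor, 1978; Meyer, 1992).** For $J$ large, the $B_l$, $l\in(\mathbb Z/2^J\mathbb Z)^d$, are nonnegative, sum to $1$ and have integral $1/K$. With a suitable indexing, those that do not vanish on cube $l$ have indices in $l+\{0,\dots,p\}^d$. On that cube they form a basis of the polynomials of coordinatewise degree at most $p$.

The constant $1$ and the periodized Battle–Lemarié wavelets $\psi_{jl}$ form an orthonormal basis of $L^2(\mathbb T^d)$. There are $(2^d-1)k_j$ wavelets at level $j\ge0$, and those with $j<J$ span $V_J$ together with $1$. For suitable points $x_{jl}$,
$$\sum_l|\psi_{jl}|\le C_0\sqrt{k_j},\qquad\sqrt{k_j}\int|\psi_{jl}(x)|\,|x-x_{jl}|^\gamma dx\le C2^{-j\gamma}.$$
Moreover, $\|u-\int u\|_{H^\beta}^2\asymp\sum_{j,l}k_j^{2s}\langle u,\psi_{jl}\rangle^2$.

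**Fact 2 (Embedding and composition; Bahouri et al., 2011).** $H^\beta$ embeds in the Hölder space $C^\gamma$. If $h\ge1/A$ and $\|h\|_{H^\beta}\le A$, then $\|\ln h\|_{H^\beta}\le C(A)$.

**Fact 3 (Subsampling; Balle et al., 2018).** Running an $\epsilon$-DP mechanism, $\epsilon\le1$, on a uniformly random subset of $n'$ out of $n$ records is $(2\epsilon n'/n)$-DP.

**Fact 4 (Kolmogorov–Rogozin; Petrov, 1975, Ch. III).** Let $\mathcal Q(D,t)=\sup_x\mathbb P(x\le D\le x+t)$. For independent variables $D_l$ and $0<t_0\le t$,
$$\mathcal Q\Big(\sum_lD_l,t\Big)\le C\frac t{t_0}\Big(\sum_l\big(1-\mathcal Q(D_l,t_0)\big)\Big)^{-1/2}.$$

We record a consequence of Facts 1 and 2. Let $P_J$ be the orthogonal projector onto $V_J$. The operator $Q_J$ is also a projector onto $V_J$, uniformly bounded on $L^2$, so that $Q_Jh-P_Jh=Q_J(h-P_Jh)\in V_J$. Also $c_l(1)=1$. Hence, when $\|h\|_{H^\beta}\le A$,
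$$\|h-Q_Jh\|_2\le CK^{-s},\qquad\|Q_Jh\|_{H^\beta}\le C,\qquad|c_l(h)-h|\le C2^{-J\gamma}\ \text{ on }\operatorname{supp}B_l.\tag{4}$$

## B Proof of Lemma 1

**Almost positive coefficients.** There is an absolute constant $\varepsilon_0\in(0,1/2)$ with the following property. Let $R$ be analytic on $|w|\le4$ and real on the real axis, with $|R(w)|\le\varepsilon_0\nu|w|^2$. Put $\Psi(z)=\nu(z-1)+R(z-1)$. Then, for large $\nu$, the Taylor coefficients $q(y)$ of $e^{\Psi}$ at $0$ have total negative mass at most $Ce^{-c\nu}$.

To see this, first take $r\in\{7/8,9/8\}$. Cauchy's bound gives $|q(y)|\le r^{-y}e^{\nu(r-1)+5\varepsilon_0\nu}$. Summing yields $\sum_{|y-\nu|>\nu/4}|q(y)|\le Ce^{-c\nu}$.

If $|y-\nu|\le\nu/4$, choose $r\in[1/2,3/2]$ with $r\Psi'(r)=y$. Then $q(y)$ is a positive multiple of $\int e^{E(\phi)}d\phi$, taken over the period centered at $0$, where
$$E(\phi)=\Psi(re^{i\phi})-\Psi(r)-iy\phi=\nu r(e^{i\phi}-1-i\phi)+O(\varepsilon_0\nu\phi^2).$$
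The last equality uses $E(0)=E'(0)=0$ and Cauchy's estimates for $R$. Thus $\operatorname{Re}E\le-c\nu\phi^2$, and $E=-V\phi^2/2+O(\nu|\phi|^3)$ with $V\asymp\nu$ real. The integral equals $\int e^{-V\phi^2/2}d\phi+O(1/\nu)$, which is positive for large $\nu$.

**The kernel.** Exchanging the marks if needed, assume $\sigma=1$. Put $m=N/K$, which we may suppose large, and $t=C_1N/n\le1/8$.

The counts $H_l^\pm$ are independent Poisson variables with means $\mu_l^\pm\le Cn/K$. By (4),
$$\nu_l:=m\zeta+t(\mu_l^+-\mu_l^-)=m(\zeta+c_l(h))\in[m/(2A),Cm].$$
It suffices to turn $(Y_l^+,Y_l^-)$ into a $\mathrm{Poi}(\nu_l)$ variable, up to an error $Cme^{-cm}$. Drawing that many points from the density $KB_l$, for each $l$, then gives the required process.

Drop the index $l$. With $w=z-1$ and $\xi_\pm=\ln(1\pm tw)$, define $q_Y$ by
$$\sum_{y\ge0}q_Y(y)z^y=G_Y(z):=\exp\Big(m\zeta w+\sum_\pm\big(Y^\pm\xi_\pm-b^2\xi_\pm^2/2\big)\Big).$$
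The coefficients are absolutely summable, with sum $1$. We sample from their normalized positive part. This changes $q_Y$ in $\ell_1$ by twice its negative mass.

**Error.** The Gaussian and Poisson generating functions give $\mathbb EG_Y(z)=e^{\nu_lw}$.

Call $Y$ good if $t\|Y-\mu\|_1\le m/(4A)$. For good $Y$, $G_Y$ has the form above, with $\nu=m\zeta+t(Y^+-Y^-)\asymp m$ and
$$|R(w)|\le Ct^2(\|Y\|_1+b^2)|w|^2\le C\big(t+b^2KN/n^2\big)m|w|^2\le\varepsilon_0\nu|w|^2 .$$
So the negative mass of $q_Y$ is at most $Ce^{-cm}$.

On $|z|=1$ we have $\operatorname{Re}w=-|w|^2/2$, whence $|G_\mu|\le1$. Therefore $|G_Y|$ and every $|q_Y(y)|$ are at most $e^{4t\|Y-\mu\|_1}$, for all $Y$. By Fubini's theorem, $\mathbb Eq_Y=\mathrm{Poi}(\nu_l)$. Furthermore,
$$\mathbb E\big[|q_Y(y)|;\,Y\text{ not good}\big]\le e^{-m/(4A)}\,\mathbb Ee^{5t\|Y-\mu\|_1}\le4e^{-m/(4A)+Ct^2(\|\mu\|_1+b^2)}\le4e^{-cm}.$$
Each $y$ thus receives at least its Poisson probability minus $Ce^{-cm}$. Sum over $y\le C'm$, and use the Poisson tail bound beyond $C'm$. ∎

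## C Proof of Lemma 2

We extract independent regular components by Doeblin's splitting, as in Bally and Caramellino (2016). Some of them are integer-valued, and the continuous ones hide this lattice structure, in the spirit of Micciancio and Regev (2007).

**Reduction.** Let $S=(\sum_iB_l(X_i))_l$. The vector $\Phi$ is a linear function of $S$. Translating $\Phi$ by $v$ is achieved by translating $S$ by $v'$, where $v'_l=\langle B_l,\sum_{j,l'} v_{jl'}\psi_{jl'}\rangle$. We have $\sum_lv'_l=0$, and $|v'|^2\le|v|^2/K$ by Cauchy–Schwarz.

Let $T(t)$ be the value of $\mathrm{TV}(S,S+v')$ for $t$ uniform points. It is nonincreasing in $t$. Each $X_i$ may be taken uniform with probability $1/A$, so our distance is at most $T(\lceil n/(2A)\rceil)+e^{-cn}$.

By Markov's inequality, $T(\lceil n/(2A)\rceil)\le2\,\mathbb ET(t)$ for $t\sim\mathrm{Poi}(n/(4A))$. This expectation is the distance in the Poisson model, because the sum of the coordinates reveals $t$. It therefore suffices to prove
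$$\mathrm{TV}(S,S+v')\le C|v'|/\sqrt m+CKe^{-cm}\tag{5}$$
for a uniform Poisson process with $m=n/(4AK)$ expected points per cube. Fix $R=\lceil3/\eta\rceil$.

**Splitting.** Let $\mathbf b(x)\in\mathbb R^D$, $D=(p+1)^d$, list the nonzero B-splines on a cube. Let $\nu$ be its law for uniform $x$. It is carried by $\mathcal H_1$, where $\mathcal H_t$ denotes the hyperplane of coordinate sum $t$.

The partial derivatives of $\mathbf b$, over all $x$, span $\mathcal H_0$. Indeed, a vector orthogonal to all of them has a constant inner product with $\mathbf b$, so its coordinates are equal by Fact 1. The map $(x_1,\dots,x_D)\mapsto\sum\mathbf b(x_i)\in\mathcal H_D$ is thus a submersion at some point. Hence $\nu^{*D}$ dominates a multiple of Lebesgue measure on a ball of $\mathcal H_D$.

Convolving further, for any radius $\varrho$, some $\nu^{*t}$ has this property on a ball of radius $\varrho$ around some $z\in\mathcal H_t$. Since $|\mathbf b-e_0|\le2$, the law $\nu^{*(t+a)}$ has it on the ball of radius $\varrho-2a$ around $z+ae_0$. For $\varrho$ large, the compound Poisson law $e^{-1}\sum_t\nu^{*t}/t!$ therefore dominates a constant multiple of the law of
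$$z+Ge_0+\sum_{i\ne0}U_i(e_0-e_i).$$
Here $G$ is uniform on $\{0,\dots,R\}$, the $U_i$ are uniform on $[0,1]$, and all are independent.

The process on each cube is a superposition of $\lfloor m\rfloor$ independent processes of unit mean and a remainder. Each of these falls in the above mixture component with constant probability. Except with probability $CKe^{-cm}$, this happens at least $M\asymp m$ times in every cube. Conditionally on such a pattern, $S$ is the sum of
$$W=\sum_l\sum_{t=1}^M\Big(G_{lt}e_l+\sum_{l'}U_{ll't}(e_l-e_{l'})\Big)$$
and an independent vector. Here $l'$ ranges over the $d$ forward neighbors of $l$.

It remains to prove that
$$|\mathbb E\,\partial_{v'}\varphi(W)|\le C|v'|/\sqrt M\tag{6}$$
for every smooth $\varphi$ with bounded derivatives and $|\varphi|\le1$. Integrating (6) along the translation gives (5).

**An approximate score.** By Lagrange interpolation, there is a function $\xi$ with $\mathbb E\,\xi(G)P(G)=\mathbb EP'(G)$ for all polynomials $P$ of degree at most $R$. In particular, $\mathbb E\xi(G)=0$.

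Let $\Lambda_l=\mathbb E\,\xi(G_{l1})\varphi(W)$. By exchangeability in $t$ and Cauchy–Schwarz,
$$\Big|\sum_lv'_l\Lambda_l\Big|=\Big|\mathbb E\Big[\varphi(W)\,\frac1M\sum_{l,t}v'_l\,\xi(G_{lt})\Big]\Big|\le\frac{C|v'|}{\sqrt M}.\tag{7}$$

Consider an edge $u=e_l-e_{l'}$. Put $G=G_{l1}$, $G'=G_{l'1}$, $W'=W-Ge_l-G'e_{l'}$ and $F(x,y)=\mathbb E\varphi(W'+xu+ye_{l'})$. Then
$$\mathbb E\,\partial_u\varphi(W)-\Lambda_l+\Lambda_{l'}=\mathbb E\big[\partial_xF(G,G+G')-(\xi(G)-\xi(G'))F(G,G+G')\big].\tag{8}$$
The right side vanishes when $F$ is replaced by a polynomial of total degree at most $R$. Indeed, $\xi(G)$ then acts as $\partial_x+\partial_y$, and $\xi(G')$ acts as $\partial_y$.

A sum of $M'$ of our uniform variables, discrete or continuous, has a unimodal density bounded by $C/\sqrt{M'}$. The first difference or derivative of that density thus has $L^1$ norm at most $C/\sqrt{M'}$. Split the summands of $W'$ along $u$, and those along $e_{l'}$, into $2R+2$ groups each. With $\nabla_y$ the forward difference, we get
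$$|\partial_x^a\nabla_y^bF|\le CM^{-(a+b)/2}\qquad(a,b\le2R+2).$$

For integers $0\le y\le2R$, Newton's formula reads $F(x,y)=\sum_{b\le2R}\binom yb\nabla_y^bF(x,0)$. Taylor-expand each term with $b\le R$ to order $R-b$ in $x$. On $[0,R]\times\{0,\dots,2R\}$, this writes $F$ as a polynomial of total degree at most $R$ plus a remainder. The remainder and its $x$-derivative are $O(M^{-(R+1)/2})$. Hence so is (8).

Finally, write $v'=\sum_uc_uu$ over the edges of a spanning tree of the grid, with $|c_u|\le\|v'\|_1\le\sqrt K|v'|$. Then
$$\Big|\mathbb E\,\partial_{v'}\varphi(W)-\sum_lv'_l\Lambda_l\Big|\le CK^{3/2}M^{-(R+1)/2}|v'|\le C|v'|/\sqrt M,$$
because $M\ge cn^\eta$. Together with (7), this proves (6). ∎

## D Proof of Lemma 3

**Truncation.** Let $u=\ln(h/g)$ and $\bar u=u-P_Ju$. By Facts 1 and 2, $\|\bar u\|_\infty\le C$ and $\|\bar u\|_2\le CK^{-s}$. The density $h_J\propto ge^{P_Ju}=he^{-\bar u}$ is bounded from below by a constant, and
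$$\mathrm{KL}(h\,\|\,h_J)\le\int h\,(\bar u+e^{-\bar u}-1)\le CK^{-2s}.$$
By Pinsker's inequality, replacing $h$ by $h_J$ in both the input and the target costs $C\sqrt nK^{-s}$. So let $\mathbf X\sim\mathbb P_{h_J}^{\otimes n}$. Its density is proportional to $e^{\langle\lambda,\Phi(\mathbf x)\rangle}\prod g(x_i)$, where $\lambda=(\lambda_j)_{j<J}$.

**Tilting the noise.** Let $Z'$ be independent of $\mathbf X$, with density proportional to $e^{\langle\lambda,z\rangle}p_Z(z)$. Put $Y'=\Phi(\mathbf X)+Z'$. The density of $(\mathbf X,Y')$ is proportional to
$$e^{\langle\lambda,y\rangle}\,p_Z(y-\Phi(\mathbf x))\prod_ig(x_i).$$
The conditional law of $\mathbf X$ given $Y'$ is therefore $\mathfrak K_g(Y')$. Hence $\mathfrak K_g(Y')$ has *exactly* the law $\mathbb P_{h_J}^{\otimes n}$, and it remains to bound $\mathrm{TV}(Y,Y')$.

For Gaussian noise, take $Z'_{jl}=Z_{jl}+b_j^2\lambda_{jl}$. For Laplace noise, write $Z_{jl}=b_j(E-E')$ with independent standard exponential variables, and take
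$$Z'_{jl}=b_j\Big(\frac E{1-b_j\lambda_{jl}}-\frac{E'}{1+b_j\lambda_{jl}}\Big).$$
In both cases $\mathbb E|Z'-Z|^2\le C\sum_jb_j^4|\lambda_j|^2$. Apply Lemma 2 conditionally on $(Z,Z')$. Its exponential term is at most $C\sqrt nK^{-s}$. ∎

## E Proof of Theorem 1

Keeping a Poisson number of records, of mean at most $n/2$, turns an $n$-sample into a Poisson process up to an error $e^{-cn}$. Conversely, $\mathrm{PP}(2N\pi)$ yields $N$ i.i.d. points up to an error $e^{-cN}$. In case of failure we output a fixed dataset. By (4) and the Hellinger formula for Poisson processes,
$$\mathrm{TV}\big(\mathrm{PP}(2NQ_J\pi),\mathrm{PP}(2N\pi)\big)\le C\sqrt NK^{-s}.\tag{9}$$
Conditionally on the auxiliary randomness, the marked histogram has $\ell_1$ sensitivity $2$ and $\ell_2$ sensitivity $\sqrt2$.

**zCDP.** Use (2) with $b=\sqrt2/\alpha$. Choose $K\asymp N^{1/(2s)}$ so that (9) is at most $\kappa/2$. Lemma 1, with $\zeta=0$ and $\sigma=1$, applies when $N\le cn$ and $N^{1+1/(2s)}\le c(n\alpha)^2$. Its error is negligible, since $N/K\asymp N^{1-1/(2s)}$.

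**Weights.** Here and in Appendix G, let $j_*$ and $j_1$ be the largest integers with $k_{j_*}\le n^{1/(2s+1)}$ and $k_{j_1}\le(n/\ln n)^{1/(2s)}$. Then
$$\omega_n\asymp k_{j_1}^{1/2-s}\asymp\sqrt{k_{j_1}\ln n/n}.$$
In (3) we use the following weights, whose sum is at most $1$:
$$a_j=\frac1{11}\Big(\frac1J+\sum_{i\in\{0,j_*,j_1,J\}}\frac1{(1+|j-i|)^2}\Big).\tag{10}$$

**DP.** We prove that $N_{\rm DP}\ge cn$, with $\delta=0$, when $\alpha\ge C_2\omega_n$ for a large constant $C_2$. The general case follows from Fact 3. Indeed, run this mechanism with budget $C_2\omega_{n'}$ on a random subset, whose size $n'\le n$ is maximal subject to $2C_2n'\omega_{n'}\le n\alpha$. This $n'$ has the order stated in the theorem.

Split the data into two halves and Poissonize each. Let $\pi_1=Q_{j_1}\pi$ and $\zeta=1+\sup_{\pi\in\Theta}\|\pi\|_\infty$. Let $K=k_J\asymp n^{1/(2s)}$, with a constant large enough that all the terms $C\sqrt nK^{-s}$ below add up to at most $\kappa/2$.

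*Step 1: the coarse part.* Form the marked histogram of the first half at level $j_1$. Add to each count $H$ an independent integer $Z$ with $\mathbb P(Z=z)\propto e^{-\alpha|z|/2}$. This release is $\alpha$-DP.

The characteristic function of $Z$ is $(1+v(2-2\cos\phi))^{-1}$, with $v\le4/\alpha^2$. Let $F_Y$ be the law $\mathrm{Bin}(\max\{Y,0\},1/2)$, and put
$$q_Y=F_Y-v(F_{Y+1}-2F_Y+F_{Y-1}).$$
It follows that $\mathbb E[q_{H+Z}\mid H]=F_H$.

For $Y\ge1$ and $x=(2y-Y)/Y\in[-1/2,1/2]$,
$$\frac{F_{Y-1}(y)}{F_Y(y)}=1-x,\qquad\frac{F_{Y+1}(y)}{F_Y(y)}=1+x+O(x^2+1/Y).$$
So $q_Y(y)\ge0$ when $|x|\le c\alpha$ and $\alpha^2Y\ge C$. By Hoeffding's inequality, the negative mass of $q_Y$ is at most $C\alpha^{-2}e^{-c\alpha^2\max\{Y,0\}}$.

Each count has mean at least $cn/k_{j_1}$, so $H+Z\ge c'n/k_{j_1}$ except with probability $Ce^{-c\alpha n/k_{j_1}}$. Sampling from the normalized positive parts of the $q_{H+Z}$ thus reproduces the marked histogram of a Poisson process of half the intensity. The total error is at most
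$$Ck_{j_1}\alpha^{-2}e^{-c\alpha^2n/k_{j_1}}\le Cn^{2-cC_2^2}=o(1).$$

Thin these counts into two independent marked histograms, and apply Lemma 1 with $b=0$ to each. For some $N_1\asymp n$ we obtain, up to $o(1)$, independent processes
$$\Xi_1\sim\mathrm{PP}(N_1\pi_1),\qquad\Xi_2\sim\mathrm{PP}(N_1(\zeta-\pi_1)).$$

*Step 2: the details.* Superpose $\Xi_2$ with a raw $\mathrm{PP}(N_1\pi)$ taken from the second half. The intensity is $N_1h$, where $h=\zeta+\pi-\pi_1$. Given its size, which is of order $n$ with high probability, this is an i.i.d. sample from $h/\int h$.

Apply (3) with Laplace noise, followed by $\mathfrak K_g$ with $g=1$. A record of the second half affects at most one input point of (3), and does not affect the size. A record of the first half enters only through the release of Step 1. The whole mechanism is therefore $\alpha$-DP.

By (4) and Fact 2, $\|\ln h-\ln\zeta\|_2\le Ck_{j_1}^{-s}$ and $\|\ln h\|_{H^\beta}\le C$. Hence
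$$\sqrt{k_j}\,|\lambda_j|\le C\sqrt{k_j}\max\{k_j,k_{j_1}\}^{-s}\le C\omega_n2^{-\gamma|j-j_1|}.$$
By (10), $\sum_jb_j^2|\lambda_j|^2\le C\omega_n^2/\alpha^2\le1/4$, so Lemma 3 applies. The square of its second term is at most
$$C\max_jb_j^2/n\le CK/(n\alpha^2)\le C(\ln n)^{1/(2s)-1}=o(1).$$
We thus hold a private approximate copy of $\mathrm{PP}(N_1h)$, independent of $\Xi_1$.

*Step 3: assembly.* Superposing it with $\Xi_1$ gives $\mathrm{PP}(N_1(\zeta+\pi))$. Apply Lemma 1 at level $J$, with $b=0$, $\sigma=1$ and constant $-\zeta$. This gives $\mathrm{PP}(2NQ_J\pi)$ with $N\asymp n$, and (9) concludes. ∎

## F Proof of Theorem 2

**Bumps.** Fix a smooth function $\chi$ supported in $(0,1)^d$, with $|\chi|\le1$. Take it odd under $x_1\mapsto1-x_1$ and equal to $1$ on a small cube. It then equals $-1$ on the mirror cube, and we call these two cubes its plateaus.

For $k$ a $d$-th power, divide $\mathbb T^d$ into $k$ equal cubes, and let $\chi_l$ be the copy of $\chi$ rescaled to cube $l$. Disjointness of the supports, and interpolation between integer orders, give
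$$\Big\|\sum_lt_l\chi_l\Big\|_{H^\beta}^2\le Ck^{2s-1}\sum_lt_l^2.\tag{11}$$
Put $\pi_0=1$, $\pi_l=1+a\chi_l$, $m=N/k$ and $T_l(\mathbf x)=\sum_{i\le N}\chi_l(x_i)$. Samples of size $n$ from $\pi_0$ and $\pi_l$ can be coupled so that their Hamming distance is binomial with mean at most $na/k$.

**(a)** Let $k$ be the smallest positive $d$-th power above $C_3(n\alpha)^2/N$. Then $m\ge1$ if $N\ge Cn\alpha$. Take $a=t/\sqrt m$, with $t=c'\min\{1,\sqrt Nk^{-s}\}$. For $c'$ small, (11) gives $\pi_1\in\Theta$.

Under $\pi_0$, the likelihood ratio $\prod_{i\le N}(1+a\chi_1(X_i))$ differs from $1+aT_1$ by at most $(e^{t^2}-1-t^2)^{1/2}\le t^2$ in $L^2$. Also $\mathbb ET_1^2\asymp m$ and $\mathbb ET_1^4\le4m^2$, so $\mathbb E|T_1|\ge c_1\sqrt m$. Therefore
$$\mathrm{TV}(\mathbb P_{\pi_0}^{\otimes N},\mathbb P_{\pi_1}^{\otimes N})\ge(c_1t-t^2)/2.$$
By (1) and the coupling, as in Barber and Duchi (2014), the two output laws are within $\alpha na/k\le t/\sqrt{C_3}$ of each other. For $C_3$ large and $c'$ small, the triangle inequality gives $\Delta_{\mathcal C}(n,N)\ge ct$.

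**(b)** Take $a=c'k^{1/2-s}$, so that $\pi_l\in\Theta$. Take $k\asymp(N/\ln N)^{1/(2s)}$, with a constant small enough that $a^2m\ge C\ln N$. Then $a\asymp\omega_N$.

Let $E_l$ be the event that $T_l$ is strictly the largest of $T_1,\dots,T_k$. Under $\pi_l$, $T_l$ has mean $am\int\chi^2$ and the others are centered. Bernstein's inequality and a union bound give $\mathbb P_{\pi_l}^{\otimes N}(E_l)=1-o(1)$.

These events are disjoint, so $\mathbb P_{\pi_0}(\mathfrak M(\mathbf X)\in E_l)\le1/k$ for some $l$. Since $na/k\to\infty$, the coupled samples are within distance $w=\lceil2na/k\rceil$ with probability $1-o(1)$. Moreover,
$$\alpha w\le C\frac{n\alpha}{N\omega_N}\ln N\le\tfrac12\ln k.$$
Group privacy now yields $\mathbb P_{\pi_l}(\mathfrak M(\mathbf X)\in E_l)\le\sqrt k\,(1/k+w\delta)+o(1)=o(1)$. ∎

## G Proof of Theorem 3

We may assume $r_n(\alpha)\le1$, which implies $n\alpha^2\ge n^{1/(2s)}$. Take $K\asymp n\alpha^2$ if $s\le1$, and $K\asymp n^{3/(2s+1)}$ if $s>1$. Then $j_*\le j_1\le J$, $K$ is polynomially smaller than $n$, and $\sqrt nK^{-s}\le Cr_n(\alpha)$. We use the weights (10).

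**The pilot.** Apply (3) to a half-sample from $\pi$, and divide by its size. This gives estimates $\hat\pi_{jl}$ of the wavelet coefficients $\pi_{jl}$. Let $g$ minimize $\sum_{j<j_*,l}(g_{jl}-\hat\pi_{jl})^2$ over $\Theta$. Under DP, restrict the minimization to the densities satisfying
$$\max_{j<j_1,\,l}|g_{jl}-\hat\pi_{jl}|\le C_4\sqrt{\ln n/n},\tag{12}$$
and set $g=1$ if there is none. Since $\Theta$ is compact, $g$ can be chosen measurably.

Let $\mathcal E$ be the event that $\pi$ is feasible, which is certain under zCDP. Under DP, for $j<j_1$ we have $b_j\le C\sqrt{k_{j_1}}/\alpha\le C\sqrt{n/\ln n}$. Bernstein's inequality and the Laplace tail bound then give $\mathbb P(\mathcal E^c)\le1/n\le r_n(\alpha)$ for $C_4$ large. By the definition of $g$,
$$\mathbb E\big[\|g-\pi\|_2^2;\mathcal E\big]\le C\Big(k_{j_*}^{-2s}+\frac{k_{j_*}}n+\frac{k_{j_*}^2}{n^2\alpha^2}\Big)\le C\frac{k_{j_*}}n.\tag{13}$$

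**The Laplace condition.** On $\mathcal E$, (12) and the Sobolev bound give, for all $j$ and $l$,
$$\sqrt{k_j}\,|\pi_{jl}-g_{jl}|\le C\omega_n2^{-\gamma|j-j_1|}.$$
In particular, $\|\pi-g\|_\infty\le C\omega_n$.

Write $\ln(\pi/g)=(\pi-g)f$, where $f=\int_0^1(g+t(\pi-g))^{-1}dt$ is bounded in $C^\gamma$. Replacing $f$ by $f(x_{jl})$ and using Fact 1, we get
$$\sqrt{k_j}\,|\lambda_{jl}|\le C\omega_n\big(2^{-\gamma|j-j_1|}+2^{-\gamma j}\big)\le C\omega_na_j.$$
Thus $b_j|\lambda_{jl}|\le C\omega_n/\alpha\le1/2$.

**The noise term.** By Fact 2, $\sum_jk_j^{2s}|\lambda_j|^2\le C$. By (13), $\mathbb E[|\lambda_j|^2;\mathcal E]\le Ck_{j_*}/n$. We must bound
$$\frac1n\sum_{j<J}b_j^4\,\mathbb E[|\lambda_j|^2;\mathcal E]=\frac C{n\alpha^4}\sum_{j<J}\frac{k_j^2}{a_j^4}\,\mathbb E[|\lambda_j|^2;\mathcal E].$$

- If $s>1$, use $a_j\ge c(1+|j-j_*|)^{-2}$. The bounds on the terms decay geometrically on both sides of $j_*$, so the total is at most $Ck_{j_*}^3/(n^2\alpha^4)\le Cr_n(\alpha)^2$.
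- If $s<1$, use $a_j\ge c(1+J-j)^{-2}$. The total is at most $CK^{2-2s}/(n\alpha^4)\le Cr_n(\alpha)^2$.
- If $s=1$, use $a_j\ge c/J$. The total is at most $Cr_n(\alpha)^2\ln^4n$.

By Lemma 3, the sampler applied to a half-sample, with an independent pilot, has an error of the announced order on average over the pilot.

**Assembling the halves.** Release (3) on each half, obtaining $Y^1$ and $Y^2$. Each record is used once, so the pair satisfies $\mathcal C$. Then proceed as follows.

1. Draw $\tilde{\mathbf X}^1\sim\mathfrak K_{g(Y^2)}(Y^1)$.
2. Apply (3) to $\tilde{\mathbf X}^1$ with fresh noise, obtaining $\tilde Y^1$.
3. Draw $\tilde{\mathbf X}^2\sim\mathfrak K_{g(\tilde Y^1)}(Y^2)$, and output $(\tilde{\mathbf X}^1,\tilde{\mathbf X}^2)$.

Conditioning on $Y^2$ shows that $(\tilde{\mathbf X}^1,Y^2)$ is within the announced error of the independent pair $(\mathbf X^1,Y^2)$. For that pair, the second pilot is independent of $Y^2$. Conditioning on $(\mathbf X^1,\tilde Y^1)$ and using the same bound again completes the proof. ∎

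## H Proof of Theorem 4

For $s<1$, apply Theorem 2(a) with $N=n$. Now let $s\ge1$. Let $\mathfrak M$ satisfy (1), with worst-case error $\Delta$, and write $\tilde{\mathbf X}=\mathfrak M(\mathbf X)$.

**Prior.** Use the bumps of Appendix F, with $k\asymp n^{1/(2s+1)}$, $m=n/k$ and $a=m^{-1/2}$. If the constant in $k$ is small, (11) shows that $\pi_\theta=1+a\sum_l\theta_l\chi_l$ belongs to $\Theta$ for all $\theta\in\{\pm1\}^k$.

Draw $\theta$ uniformly. The posterior $\Pi_{\mathbf x}$ given real data $\mathbf x$ is a product measure, with log-odds
$$\ell_l(\mathbf x)=\sum_i\ln\frac{1+a\chi_l(x_i)}{1-a\chi_l(x_i)}.$$
Given $\theta$, each summand has mean and second moment $O(a^2/k)=O(1/n)$. Hence $\mathbb E\ell_l(\mathbf X)^2\le C$.

Put $I=\ln\Pi_{\mathbf X}(\theta)$ and $\tilde I=\ln\Pi_{\tilde{\mathbf X}}(\theta)$. Changing one observation changes $I$ by at most $Ca$, and $\mathbb E[I\mid\theta]$ is constant by symmetry. The Efron–Stein inequality gives
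$$\operatorname{Var}I\le Cna^2=Ck.\tag{14}$$

**Privacy moves the log-odds.** Let $w=\min\{\lfloor1/\alpha\rfloor,\lfloor c'\sqrt m\rfloor\}\ge1$, and fix $l$. Condition on $\theta$, on the set of indices of the points lying in the plateaus of $\chi_l$, and on all the other points. With probability $1-o(1)$, at least $cm$ points lie in the plateaus.

The number $B$ of points in the positive plateau is binomial, with parameter $(1\pm a)/2$. Moreover, $\ell_l(\mathbf X)$ is an affine function of $B$ with slope at least $4a$. Let
$$\varepsilon(b)=\mathbb P\big(|\ell_l(\tilde{\mathbf X})-\ell_l(\mathbf X)|\ge2aw\ \big|\ B=b\big).$$

The datasets given $B=b$ and given $B=b+w$ can be coupled at Hamming distance $w$. By (1), their outputs are within $3/4$ in total variation, while their values of $\ell_l(\mathbf X)$ differ by at least $4aw$. Hence $\varepsilon(b)+\varepsilon(b+w)\ge1/4$, and
$$\mathbb E\,\varepsilon(B)\ge\tfrac18\big(1-\mathrm{TV}(B,B+w)\big)\ge\tfrac18\big(1-Cw/\sqrt m\big).$$
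For $c'$ small, the unconditional probability of this event is at least $1/10$.

Call $l$ *displaced* if $|\ell_l(\tilde{\mathbf X})-\ell_l(\mathbf X)|\ge2aw$ and $|\ell_l(\mathbf X)|\le C_5$. For $C_5$ large, each $l$ is displaced with probability at least $1/20$. So, with probability at least $1/40$, at least $k/40$ indices are displaced.

**The two log-posteriors differ.** Condition on such a pair $(\mathbf X,\tilde{\mathbf X})$, and put $h=aw\sqrt k$. The mechanism sees only $\mathbf X$, so $\theta$ has conditional law $\Pi_{\mathbf X}$. Therefore $D=I-\tilde I$ is a sum of $k$ independent variables.

For a displaced index, the summand takes two values at distance at least $2aw$, each with probability at least $c$. Fact 4, with $t_0=aw$, gives $|D|\ge ch$ with conditional probability at least $1/2$.

For such an index, the two posterior marginals also have Hellinger affinity at most $1-c(aw)^2$. The conditional mean of $e^{-D/2}$ is thus at most $e^{-ch^2}$. When $h\ge C$, Markov's inequality gives $D\ge ch^2$ with conditional probability at least $1/2$.

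Combining these bounds with (14), for $C_6$ large,
$$\mathbb P\Big(|D|\ge c\max\{h,h^2\},\ |I-\mathbb EI|\le C_6\sqrt k\Big)\ge\frac1{160}.\tag{15}$$

**A bounded scoring rule.** For $t\in\mathbb R$, let
$$S_t(\theta,\mathbf x)=\mathbb 1\{\Pi_{\mathbf x}(\theta)>e^t\}-e^t\,\#\{\vartheta:\Pi_{\mathbf x}(\vartheta)>e^t\}\in[-1,1].$$
The laws of $(\theta,\mathbf X)$ and $(\theta,\tilde{\mathbf X})$ are within $\Delta$ of each other. Conditioning on $(\mathbf X,\tilde{\mathbf X})$, we obtain
$$\begin{aligned}2\Delta&\ge\mathbb E\big[S_t(\theta,\mathbf X)-S_t(\theta,\tilde{\mathbf X})\big]\\&=\mathbb E\sum_\vartheta\big(\Pi_{\mathbf X}(\vartheta)-e^t\big)\big(\mathbb 1\{\Pi_{\mathbf X}(\vartheta)>e^t\}-\mathbb 1\{\Pi_{\tilde{\mathbf X}}(\vartheta)>e^t\}\big)\\&\ge\mathbb E\Big[\big(1-e^{-|t-I|}\big)\,\mathbb 1\{t\text{ is strictly between }I\text{ and }\tilde I\}\Big].\end{aligned}$$

Integrate over $|t-\mathbb EI|\le(C_6+1)\sqrt k$. Using (15) and $\int_0^z(1-e^{-x})dx\ge c\min\{z,z^2\}$, we get $C\sqrt k\,\Delta\ge c\min\{h^2,\sqrt k\}$.

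Finally, $h^2\asymp k\min\{1,k/(n\alpha^2)\}$. Hence
$$\Delta\ge c\min\Big\{1,\frac{k^{3/2}}{n\alpha^2}\Big\}\ge c\min\{1,r_n(\alpha)\}.\qquad∎$$
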